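# GLOBE: GLObal BilEvel Optimization and the Price of Coupled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When the lower level of a bilevel problem is convex but not strongly convex, the upper-level value can be discontinuous, and guarantees based on hypergradients no longer apply. We determine, up to logarithmic factors, how many gradient queries are needed to solve such problems globally to accuracy $\epsilon$ at both levels. There are $p$ upper-level variables, with $p$ fixed, and arbitrarily many lower-level variables. With exact gradients, the answer is $\epsilon^{-(p+1)/2}$ when the lower-level feasible set is fixed. It is $\epsilon^{-p-1/2}$ when lower-level constraints may depend on the upper-level variable. We obtain matching bounds for finite sums of every size and for stochastic objectives as well. Our algorithm, GLObal BilEvel optimization (GLOBE), attains all of these rates. The larger exponent is already forced by $O(\log^3(1/\epsilon))$ bilinear constraints satisfying Slater's condition. With exact gradients, any fixed number of constraints permits a polynomial improvement.

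## 1 Introduction

In hyperparameter selection, pricing and toll setting, a few upper-level decisions determine a large convex problem, and the decisions are judged by the solution of that problem. The lower-level solution is often not unique. Its feasible set may also move with the decisions, as when a price enters a budget constraint. We call such lower-level constraints *coupled*.

A small example shows the difficulty. Let the lower level minimize $(x-x^\circ)z$ over $z\in[-1,1]$, and let the upper-level objective be $z^2$. The best upper-level value is $0$ at $x=x^\circ$ and $1$ everywhere else. Hypergradients carry no information, and exact lower-level solutions on a grid miss the optimum unless the grid contains $x^\circ$. One therefore asks for a pair that is $\epsilon$-optimal at the lower level and whose upper-level value is at most $\epsilon$ above the bilevel optimum.

Near-optimal rates for this goal are known when there is no upper-level variable (Zhang et al., 2024). With $p$ upper-level variables, one can solve relaxed problems separately at $\epsilon^{-p}$ grid points. To our knowledge, it has been open how much of this cost is necessary, and whether coupled constraints change the answer.

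**Contributions.** We answer both questions for smooth objectives that are convex in the lower-level variable. The table omits logarithmic factors, and its last two rows are both upper and lower bounds.

| | Exact gradients | Sum of $n\le1/\epsilon$ terms | Stochastic |
|---|---|---|---|
| Separate solves on a grid | $\epsilon^{-p-1/2}$ | $\sqrt n\,\epsilon^{-p-1/2}$ | $\epsilon^{-p-2}$ |
| No coupled constraints | $\epsilon^{-(p+1)/2}$ | $\sqrt n\,\epsilon^{-(p+1)/2}$ | $\epsilon^{-2}+\epsilon^{-p/2-1}$ |
| Coupled constraints | $\epsilon^{-p-1/2}$ | $\sqrt n\,\epsilon^{-p-1/2}$ | $\epsilon^{-p-1}$ |

- GLOBE attains these rates, and the corresponding rates for every $n$. It needs neither an error bound nor continuity of the lower-level solution (Theorem 4.7).
- The lower bounds hold for all randomized algorithms. They show that coupled constraints make each upper-level variable as expensive as two (Theorem 5.3).
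- For a fixed, large number $m$ of coupled constraints and $n\le 1/\epsilon$, the exponent falls short of $p+\frac12$ by $m^{-\Theta(1)}$ (Theorems 4.8 and 5.3). We do not determine its exact value in this regime.

Appendix A lists the notation, Appendix B states the published results we use, and Appendix C contains the proofs.

## 2 Related Work

**First-order bilevel optimization.** Most complexity results concern stationary points under lower-level strong convexity (e.g., Ghadimi & Wang, 2018). Chen et al. (2024) showed that finding small hypergradients can be intractable when the lower level is only convex. Bolte et al. (2024) gave further hardness results. Lu & Mei (2024) compute approximate KKT points for convex, constrained lower levels, but these points need not be globally optimal. The closest result is that of Zhang et al. (2024), who obtain near-optimal deterministic rates for our solution concept when $p=0$.

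**Global bilevel optimization.** Mitsos et al. (2008) proved finite termination at points that are $\epsilon$-optimal at both levels. For Gaussian process models on finite domains, Chew et al. (2025) measure the larger of the regrets at the two levels and optimize optimistically over a trusted set of lower-level solutions. We use their form of regret, and our final selection step is a version of their trusted set. Penalizing the lower-level optimality gap is classical (Ye & Zhu, 1995).

**Parametric convex optimization.** Giesen et al. (2012), Blechschmidt et al. (2015) and Ndiaye et al. (2019) bound the number of problems that must be solved to approximate a solution path. Liu & Grigas (2023) and Dong et al. (2025) count derivative evaluations under strong convexity and additional regularity. A path of approximate lower-level solutions does not by itself solve our problem, since it may select the wrong solutions.

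**Comparison to existing techniques.** Our placement of query points uses the idea behind the polytope approximations of Dudley (1974) and Bronshtein & Ivanov (1975), in the coordinates of Minty (1962). Our estimates combine multilevel Monte Carlo (Heinrich, 2001) with variance reduction (Xiao & Zhang, 2014; Frostig et al., 2015). The lower bounds use smoothed, randomly rotated chains (Nemirovski & Yudin, 1983; Guzmán & Nemirovski, 2015; Woodworth & Srebro, 2016). They also use the fact that thresholds can be represented with inverse-logarithmic margin (Forster et al., 2003). The recursion in Lemma 5.2(b) resembles constructions of irregular vertical curves in the Heisenberg group (Antonelli & Young, 2024).

## 3 Preliminaries

**Bilevel optimization.** Let $\mathcal X=[0,1]^p$, and let $\mathcal Z$ be a compact convex subset of the Euclidean unit ball of $\mathbb R^d$. A function on $\mathcal X\times\mathbb R^d$ is *regular* if it is convex in $z$, its gradient in $(x,z)$ is $1$-Lipschitz, and its absolute value and gradient norm are at most $1$ on $\mathcal X\times\mathcal Z$. Convexity in $x$ is not required.

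The upper- and lower-level objectives are $F=\mathbb E F_\xi$ and $f=\mathbb E f_\xi$, where $F_\xi$ and $f_\xi$ are unknown regular functions. The set $\mathcal Z$ and the regular coupled constraints $c_1,\dots,c_m$ are known. Define
$$\mathcal Z(x)=\{z\in\mathcal Z: c_i(x,z)\le0\ \ \forall i\},\qquad \mathcal P(x)=\arg\min_{z\in\mathcal Z(x)}f(x,z),$$
$$F^*=\min_{x\in\mathcal X,\ z\in\mathcal P(x)}F(x,z).$$
We assume Slater's condition with a fixed margin $\sigma\in(0,1/8]$: for every $x$, some $z\in\mathcal Z$ has $c_i(x,z)\le-\sigma$ for all $i$.

**Queries.** A query returns the value and gradient of $F_\xi$ or $f_\xi$ at a chosen point of $\mathcal X\times\mathcal Z$. For finite $n$, the index $\xi$ is uniform on $[n]$, and the algorithm chooses which index to query. Thus $n=1$ means exact gradients. For $n=\infty$, the distribution is arbitrary, and a query uses either a fresh sample or an earlier one. Only queries are counted.

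**Regret.** For $z\in\mathcal Z(x)$, let
$$r(x,z)=\max\Big\{F(x,z)-F^*,\ \ f(x,z)-\min_{z'\in\mathcal Z(x)}f(x,z')\Big\}.$$
An *$\epsilon$-solution* is a pair with $z\in\mathcal Z(x)$ and $r(x,z)\le\epsilon$.

**Rates.** Our bounds are expressed through
$$Q_q=\epsilon^{-(q+1)/2}\sqrt{\min\{n,n_q\}},\qquad n_1=\epsilon^{-2},\qquad n_q=\epsilon^{-1}\ \ (q\ge2).$$
We set $q=p$ when $m=0$, and $q=2p$ otherwise. Constants, including $C$, may change from line to line. They depend only on $p$ and $\sigma$, and also on $m$ where $m$ is said to be fixed. A tilde hides powers of $\log(1/\epsilon)$.

## 4 Global bilevel optimization

GLOBE avoids the discontinuous upper-level value by working with the Lipschitz functions
$$V_t(x)=\min_{z\in\mathcal Z(x)}\{f(x,z)+tF(x,z)\}.$$
Lemma 4.3 shows that uniform approximations of logarithmically many $V_t$ suffice. Lemma 4.5 bounds the number of points at which each must be evaluated, and Lemma 4.6 bounds the cost of each point. The query bounds are in Theorems 4.7 and 4.8.

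> **Algorithm 1: GLOBE**
> 1. For each penalty $t\in\mathcal T\cup\{0\}$ and each scale $j=0,\dots,J$, place records by Lemma 4.5 and compute them by Lemma 4.6.
> 2. Form $\hat V_t$ from the records at scale $J$, and choose $\hat x$ by Definition 4.1.
> 3. For each $t$, compute one more scale-$J$ record at $\hat x$, with point $z_t$. Estimate $f$ and $F$ at $(\hat x,z_t)$.
> 4. Return $(\hat x,\hat z)$ from Definition 4.2.

### 4.1 Trusted set of lower-level solutions

Let $\eta$ be the power of two in $(\epsilon/34,\epsilon/17]$, and let $\mathcal T=\{1,\frac12,\frac14,\dots,\eta\}$.

**Definition 4.1 (Lower confidence bound).** Suppose $\sup_x|\hat V_t(x)-V_t(x)|\le\eta$ for all $t\in\mathcal T\cup\{0\}$. Let
$$l(x)=\max_{t\in\mathcal T}\frac{\hat V_t(x)-\hat V_0(x)-2\eta}{t},$$
and let $\hat x$ satisfy $l(\hat x)\le\inf_x l(x)+\eta$.

**Definition 4.2 (Trusted set).** For $t\in\mathcal T\cup\{0\}$, let $z_t\in\mathcal Z(\hat x)$ attain $V_t(\hat x)$ within $\eta$. Let $\hat f_t$ and $\hat F_t$ be within $\eta$ of $f(\hat x,z_t)$ and $F(\hat x,z_t)$. The trusted set $\mathcal P^+$ consists of the probability vectors $\pi$ with
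$$\textstyle\sum_t\pi_t\hat f_t\le\hat f_0+14\eta .$$
Let $\hat\pi$ minimize $\sum_t\pi_t\hat F_t$ over $\mathcal P^+$, and let $\hat z=\sum_t\hat\pi_tz_t$.

**Lemma 4.3.** *The pair $(\hat x,\hat z)$ is an $\epsilon$-solution.*

The proof is in Appendix C.1. The appropriate penalty is unknown and varies with $x$. Because the lower-level gap is nonnegative, it only has to be matched within a factor of two.

### 4.2 Query point selection

Fix $t$. Write $h=f+tF$, $V=V_t$ and $\operatorname{gap}(x,z)=h(x,z)-V(x)$. Let $\delta_j=2^{1-j}$ for $0\le j\le J$, and let $\tau=\delta_J^2/(8(J+1)^2)$.

**Definition 4.4 (Records).** A record $s$ consists of $x_s\in\mathcal X$, $z_s\in\mathcal Z(x_s)$, and estimates $\hat h_s,g_s,y_s$. It is *accurate at scale $j$* if $\operatorname{gap}(x_s,z_s)\le\delta_j^2$ and, at $(x_s,z_s)$,
$$|\hat h_s-h|\le(j+1)^2\tau,\qquad\|g_s-\nabla_zh\|\le(j+1)\tau,\qquad\|y_s-\nabla_xh\|\le\delta_j.$$

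**Lemma 4.5.** *There is an adaptive rule that requests $O((j+1)\delta_j^{-q})$ records and has the following property. If the records are accurate at scale $j$, then for every $x$ they determine a number $\hat V(x)$, a record $s$, and a point $\bar z\in\mathcal Z(x)$ with*
$$|\hat V(x)-V(x)|\le C\delta_j^2,\qquad\operatorname{gap}(x,\bar z)\le C\delta_j^2,\qquad\|x-x_s\|+\|\bar z-z_s\|\le C\delta_j.$$

The proof is in Appendix C.2. We take $J$ to be the first scale with $C\delta_J^2\le\eta$, where $C\ge1$ is the constant of this lemma.

With coupled constraints, the rule is a uniform grid. Without them, it spaces records evenly in $4x-\nabla_xh$, which places more of them where $V$ bends sharply.

### 4.3 Sharing gradients across scales

**Lemma 4.6.** *Let $\delta=\delta_j$. If $j\ge1$, suppose the records at scale $j-1$ are accurate. For any $x$, an accurate scale-$j$ record at $x$ can be computed with probability at least $1-\beta$ using*
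$$\tilde O\Big(\Big[\delta^{-1}\sqrt{\min\{n,\delta^{-2}\}}+\min\{n,\delta^2/\epsilon^2\}\Big]\log(2/\beta)\Big)$$
*queries.*

The proof is in Appendix C.3. Two nearly optimal points can be far apart, but their sampled gradients are close in mean square. Large batches are therefore needed only at coarse scales, where there are few records.

### 4.4 Query bounds

**Theorem 4.7.** *For every $n\in\{1,2,\dots,\infty\}$, GLOBE returns an $\epsilon$-solution with probability at least $2/3$ using $\tilde O(Q_q)$ queries. The constants do not depend on $d$ or $m$.*

The proof is in Appendix C.4. When there are few coupled constraints, the uniform grid can be improved.

**Theorem 4.8.** *Fix $m\ge1$ and let $n\le1/\epsilon$. An $\epsilon$-solution can be found with probability at least $2/3$ using $\tilde O(Q_{2p}\,\epsilon^{1/(m+2)})$ queries.*

The proof, in Appendix C.5, partitions the space of Lagrange multipliers and writes $V$ as a maximum of nearly concave functions.

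## 5 Lower Bounds

Our instances contain many *cells*, each holding a hard convex problem. A lower-level query makes progress in only a constant number of cells. The upper-level objective rejects the solutions of all cells but one, and it reveals a rejection only after substantial progress in that cell.

Without coupled constraints, $x$ selects a cell in a $p$-dimensional grid. With them, each coordinate of $x$ selects a point along a Hilbert curve, so the grid has dimension $2p$. Enforcing this selection with few regular constraints requires the following object.

**Definition 5.1 (Threshold embedding).** A threshold embedding of size $L$, dimension $d_0$ and margin $\vartheta$ consists of vectors $\phi_k,\psi_k$, $0\le k<L$, in the unit ball of $\mathbb R^{d_0}$ such that
$$\operatorname{sign}(k-l)\,\langle\phi_k,\psi_l\rangle\ge\vartheta\qquad\text{for all }k\ne l.$$

**Lemma 5.2.** *Let $I\ge2$ be an integer. In dimension $O(I^3)$ there are threshold embeddings*

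*(a) of size $2^I$ and margin $1/(8I)$, and*

*(b) of every size $L$ and margin $c_IL^{-\kappa}$, where $\kappa=O(\log I/I)$ and $c_I>0$ depends only on $I$.*

The proof is in Appendix C.6.

**Theorem 5.3.** *Let $n\in\{1,2,\dots,\infty\}$ and let $\epsilon$ be sufficiently small. Consider a randomized algorithm whose query budget does not depend on $d$, and which returns an $\epsilon$-solution with probability at least $2/3$ on every problem in one of the following classes. Its worst-case number of lower-level queries is*

1. *$\Omega(Q_p)$ for problems without coupled constraints;*
2. *$\tilde\Omega(Q_{2p})$ for problems with at most $C\log^3(1/\epsilon)$ coupled constraints;*
3. *$\Omega(Q_{2p}\,\epsilon^{C_pm^{-1/3}\log m})$ for problems with at most $m$ coupled constraints, for each sufficiently large fixed $m$. Here $C_p$ depends only on $p$.*

The proof is in Appendix C.7. It applies unchanged if the upper-level tolerance is relaxed from $\epsilon$ to a small constant. Every coupled constraint in it consists of one bilinear term and two linear terms.

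## 6 Future Work

For fixed $m$, the saving in the exponent lies between $1/(m+2)$ and $O(m^{-1/3}\log m)$. Better low-dimensional threshold embeddings would narrow this interval directly. Sharp rates for a single coupled constraint, and for constraints in which $x$ only shifts the right-hand side, are also of interest.

Our upper bounds treat the constraints as known and do not charge for projections or for minimizing $l$. Extending them to sampled constraints, and bounding arithmetic cost, remain to be done. The constants grow at least exponentially with $p$, so the results concern problems with few upper-level variables.

## 7 Conclusion

The query complexity of global bilevel optimization with a convex lower level is $\tilde\Theta(Q_p)$ for a fixed feasible set and $\tilde\Theta(Q_{2p})$ with coupled constraints. With exact gradients, separate solves on a uniform grid are polynomially suboptimal in the first case and nearly optimal in the second. With stochastic gradients, sharing work across upper-level points gives a polynomial improvement in both.

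## References

- Allen-Zhu, Z. (2017). Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*.
- Antonelli, G., Young, R. (2024). Vertical curves and vertical fibers in the Heisenberg group. Preprint.
- Blechschmidt, K., Giesen, J., Laue, S. (2015). Tracking approximate solutions of parameterized optimization problems over multi-dimensional (hyper-)parameter domains. *ICML*.
- Bolte, J., Le, Q.-T., Pauwels, E., Vaiter, S. (2024). Geometric and computational hardness of bilevel programming. Preprint.
- Bronshtein, E. M., Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.*
- Chen, L., Xu, J., Zhang, J. (2024). On finding small hyper-gradients in bilevel optimization: Hardness results and improved analysis. *COLT*.
- Chew, R. W. T., Nguyen, Q. P., Low, B. K. H. (2025). BILBO: BILevel Bayesian Optimization. *ICML*.
- Dong, Q., Grigas, P., Gupta, V. (2025). Beyond discretization: Learning the optimal solution path. *AISTATS*.
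- Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*.
- Forster, J., Schmitt, N., Simon, H. U., Suttorp, T. (2003). Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*.
- Frostig, R., Ge, R., Kakade, S., Sidford, A. (2015). Competing with the empirical risk minimizer in a single pass. *COLT*.
- Ghadimi, S., Wang, M. (2018). Approximation methods for bilevel programming. Preprint.
- Giesen, J., Müller, J., Laue, S., Swiercy, S. (2012). Approximating concavely parameterized optimization problems. *NeurIPS*.
- Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*
- Guzmán, C., Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*.
- Heinrich, S. (2001). Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*.
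- Johnson, W. B., Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*
- Liu, H., Grigas, P. (2023). New methods for parametric optimization via differential equations. arXiv:2306.08812.
- Lu, Z., Mei, S. (2024). First-order penalty methods for bilevel optimization. *SIAM J. Optim.*
- Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli*.
- Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*
- Mitsos, A., Lemonidis, P., Barton, P. I. (2008). Global solution of bilevel programs with a nonconvex inner program. *J. Global Optim.*
- Ndiaye, E., Le, T., Fercoq, O., Salmon, J., Takeuchi, I. (2019). Safe grid search with optimal complexity. *ICML*.
- Nemirovski, A., Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
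- Woodworth, B., Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Xiao, L., Zhang, T. (2014). A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.*
- Ye, J. J., Zhu, D. L. (1995). Optimality conditions for bilevel programming problems. *Optimization*.
- Zhang, H., Chen, L., Xu, J., Zhang, J. (2024). Functionally constrained algorithm solves convex simple bilevel problems. *NeurIPS*.

## A Table of Notations

| Symbol | Meaning |
|---|---|
| $x,\ F,\ p$ | Upper-level variable, objective and dimension |
| $z,\ f,\ d$ | Lower-level variable, objective and dimension |
| $m,\ \sigma$ | Number of coupled constraints and Slater margin |
| $n$ | Number of summands, or $\infty$ |
| $q,\ Q_q$ | Effective dimension ($p$ or $2p$) and the corresponding rate |
| $V_t$ | Optimal value of $f+tF$ |
| $\eta,\ \delta_j,\ \tau$ | Target accuracy, scale and estimation tolerance |

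## B More preliminaries details

**(B1) Centroid cuts** (Grünbaum, 1960). A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**(B2) Median of means** (Minsker, 2015). If a random vector satisfies $\mathbb E\|Y\|^2\le s^2$, then $O((1+s^2/\tau^2)\log(2/\beta))$ independent copies give an estimate within $\tau$ of $\mathbb EY$ with probability at least $1-\beta$. The bound holds in every dimension.

**(B3) Finite sums** (Allen-Zhu, 2017). Consider an average of $n$ convex $\Lambda$-smooth functions plus a known closed $\lambda$-strongly convex term. Katyusha reduces the expected optimality gap by a factor $R\ge2$ with $O((n+\sqrt{n\Lambda/\lambda})\log R)$ gradient evaluations, all in the domain of the known term.

We apply this to $h(x,\cdot)$ plus a known bounded convex term, over a closed convex subset of $\mathcal Z$. Add $\zeta\|z\|^2/2$, reach expected gap $\beta\zeta/2$, and use Markov's inequality. This gives a $\zeta$-minimizer with probability at least $1-\beta$ in $O((n+\sqrt{n/\zeta})\log(C/(\beta\zeta)))$ queries.

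**(B4) Co-coercivity** (Nesterov, 2004, Theorem 2.1.5). A convex $\Lambda$-smooth function $g$ on $\mathbb R^d$ satisfies
$$\|\nabla g(z)-\nabla g(z')\|^2\le2\Lambda\big(g(z)-g(z')-\langle\nabla g(z'),z-z'\rangle\big).$$

**(B5) Dimension reduction** (Johnson & Lindenstrauss, 1984). Any $L\ge2$ unit vectors can be mapped linearly to dimension $O(\zeta^{-2}\log L)$ so that all inner products, including squared norms, change by at most $\zeta$.

## C Proofs

### C.1 Proof of Lemma 4.3

Let $(x^*,z^*)$ be a bilevel optimum. Using $z^*$ as a candidate gives $V_t(x^*)\le V_0(x^*)+tF^*$, so $l(x^*)\le F^*$. Hence $l(\hat x)\le F^*+\eta$, and
$$V_t(\hat x)\le V_0(\hat x)+tF^*+5\eta\qquad(t\in\mathcal T).$$
Put $a_t=f(\hat x,z_t)-V_0(\hat x)\ge0$ and $b_t=F(\hat x,z_t)-F^*$. Then $a_t+tb_t\le6\eta$ for $t\in\mathcal T$. Also $a_0\le\eta$ and $b_0\le2$.

For $s\in[\eta,1]$, choose $t\in\mathcal T$ with $t\le s\le2t$. Since $a_t\ge0$,
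$$(1-s)a_t+sb_t\le(s/t)(a_t+tb_t)\le12\eta.$$
For $s\in[0,\eta)$, we have $(1-s)a_0+sb_0\le3\eta$. By the minimax theorem, some probability vector $\pi^\circ$ has $\sum\pi_t^\circ a_t\le12\eta$ and $\sum\pi_t^\circ b_t\le12\eta$.

Since $\hat f_0\ge V_0(\hat x)-\eta$, we have $\pi^\circ\in\mathcal P^+$. Convexity in $z$ gives $\hat z\in\mathcal Z(\hat x)$ and
$$f(\hat x,\hat z)\le\hat f_0+15\eta\le V_0(\hat x)+17\eta,\qquad F(\hat x,\hat z)\le\textstyle\sum_t\pi_t^\circ\hat F_t+\eta\le F^*+14\eta.\qquad\square$$

### C.2 Proof of Lemma 4.5

Write $\delta=\delta_j$. The gradient of $h$ is $2$-Lipschitz and has norm at most $2$ on $\mathcal X\times\mathcal Z$.

**With coupled constraints.** Let $z\in\mathcal Z(x')$, let $z^\circ$ be a Slater point at $x$, and put $\theta=\min\{1,\|x-x'\|/\sigma\}$. Since $c_i(x,z)\le\|x-x'\|$, convexity gives $(1-\theta)z+\theta z^\circ\in\mathcal Z(x)$. Thus $z$ is within $2\|x-x'\|/\sigma$ of $\mathcal Z(x)$, and $V$ is $C$-Lipschitz.

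Request records on a $\delta^2$-net of $\mathcal X$, which has $O(\delta^{-2p})$ points. Given $x$, take the nearest record $s$, set $\hat V(x)=\hat h_s$, and let $\bar z$ be the projection of $z_s$ onto $\mathcal Z(x)$. The three bounds follow from the Lipschitz estimates and $\delta\le2$.

**Without coupled constraints.** For each $w$ in a $\delta$-net of $[-2,6]^p$, run the following procedure, starting from the body $\mathcal X$. Request a record at the centroid $x_s$, and put $b_s=4x_s-y_s-w$. Stop if $b_s=0$. Otherwise keep the part of the body where $\langle b_s,x_s-x\rangle\ge0$, and repeat.

After $C(j+1)$ steps, every $x\in\mathcal X$ has a record in this run with
$$\langle b_s,x_s-x\rangle\le\delta^2.\tag{1}$$
Indeed, $\|b_s\|=O(1)$. If (1) failed for all $s$, a copy of $\mathcal X$ contracted toward $x$ by a factor $\Omega(\delta^2)$ would survive every cut, contradicting (B1).

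Fix $x$, a minimizer $z^*$ of $h(x,\cdot)$ over $\mathcal Z$, and $y^*=\nabla_xh(x,z^*)$. Write $\rho_s=\|x-x_s\|$. Smoothness and accuracy give
$$h(x,z_s)\le h(x_s,z_s)+\langle y_s,x-x_s\rangle+\delta\rho_s+\rho_s^2,$$
$$h(x_s,z_s)\le h(x_s,z^*)+\delta^2\le V(x)+\langle y^*,x_s-x\rangle+\rho_s^2+\delta^2.$$
Take $w$ within $\delta$ of $4x-y^*$, and take $s$ from (1). Expanding (1) gives
$$\langle y_s-y^*,x-x_s\rangle\le\delta^2+\delta\rho_s-4\rho_s^2.$$
Adding the three inequalities and using $2\delta\rho_s\le\delta^2+\rho_s^2$, we obtain
$$\operatorname{gap}(x,z_s)+\rho_s^2\le3\delta^2.\tag{2}$$

To select a record without knowing $y^*$, define $U_s(x)=\hat h_s+\langle y_s,x-x_s\rangle+3\rho_s^2$. Every record satisfies
$$\rho_s^2-2\delta^2\le U_s(x)-h(x,z_s)\le5\rho_s^2+2\delta^2.$$
Let $\hat V(x)=\min_sU_s(x)$. By (2), $-2\delta^2\le\hat V(x)-V(x)\le17\delta^2$. The minimizing record therefore has $\operatorname{gap}(x,z_s)+\rho_s^2\le19\delta^2$, and we take $\bar z=z_s$. $\square$

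### C.3 Proof of Lemma 4.6

At scale $0$, every feasible point has gap at most $4=\delta_0^2$. The estimates then follow from (B2), or from exact evaluation with $O(n)$ queries.

Let $j\ge1$, and take $s$ and $\bar z$ from Lemma 4.5 at scale $j-1$. Let $z^*$ minimize $h(x,\cdot)$ over $\mathcal Z(x)$, and write $h_\xi=f_\xi+tF_\xi$. By (B4) and the optimality of $z^*$, every $z\in\mathcal Z(x)$ satisfies $\mathbb E\|\nabla_zh_\xi(x,z)-\nabla_zh_\xi(x,z^*)\|^2\le4\operatorname{gap}(x,z)$. Hence
$$\mathbb E\|\nabla_zh_\xi(x,z)-\nabla_zh_\xi(x,\bar z)\|^2\le8\big(\operatorname{gap}(x,z)+\operatorname{gap}(x,\bar z)\big).\tag{3}$$

**Estimation.** Let $z\in\mathcal Z(x)$ have gap $O(\delta^2)$, and define
$$Y=\nabla_zh_\xi(x,z)-\nabla_zh_\xi(x_s,z_s),$$
$$W=h_\xi(x,z)-h_\xi(x_s,z_s)-\langle\nabla_zh_\xi(x_s,z_s),z-z_s\rangle.$$
By (3) and smoothness, $\mathbb E\|Y\|^2=O(\delta^2)$. Convexity of $h_\xi(x_s,\cdot)$ gives $W\ge-2\|x-x_s\|$. Convexity of $h_\xi(x,\cdot)$ gives $W\le2\|x-x_s\|+2\|Y\|$. Thus $\mathbb EW^2=O(\delta^2)$.

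By (B2), $\tilde O((\delta^2/\epsilon^2)\log(2/\beta))$ fresh samples give estimates $\hat Y,\hat W$ within $\tau$ of their means. Then $g_s+\hat Y$ estimates $\nabla_zh(x,z)$ within $(j+1)\tau$. Likewise, $\hat h_s+\langle g_s,z-z_s\rangle+\hat W$ estimates $h(x,z)$ within $(j^2+2j+1)\tau$. We estimate $\nabla_xh(x,z)$ within $\delta$ directly from $O(\delta^{-2}\log(2/\beta))$ samples. Any of these steps is replaced by exact evaluation when that is cheaper.

**Optimization.** It remains to find a point with gap at most $\delta^2$. If $n\le\delta^{-2}$, use (B3).

Otherwise, apply the estimation step at $\bar z$ to obtain $\bar g$ within $\delta^2/8$ of $\nabla_zh(x,\bar z)$. Suppress $x$. Starting at $z_0=\bar z$, take projected steps of size $\alpha\le1/24$ with the gradient estimates
$$\nabla h_{\xi_i}(z_i)-\nabla h_{\xi_i}(\bar z)+\bar g=\nabla h(z_i)+b+e_i.$$
Here $\|b\|\le\delta^2/8$, $\|e_i\|\le8$, and the conditional mean $\mathbb E_ie_i$ is zero. Let $\Delta_i$ be the gap of $z_i$. By (3), $\mathbb E_i\|e_i\|^2\le8(\Delta_i+\Delta_0)$.

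Smoothness and convexity give $\Delta_{i+1}\le\langle\nabla h(z_i),z_{i+1}-z^*\rangle+\|z_{i+1}-z_i\|^2$. Combine this with the projection inequality and with $\langle e_i,z_i-z_{i+1}\rangle\le\alpha\|e_i\|^2+\|z_i-z_{i+1}\|^2/(4\alpha)$. The result is
$$\Delta_{i+1}\le\frac{\|z_i-z^*\|^2-\|z_{i+1}-z^*\|^2}{2\alpha}+\frac{\delta^2}4+X_i,\qquad X_i=\langle e_i,z^*-z_i\rangle+\alpha\|e_i\|^2.$$

We have $|X_i|\le3\|e_i\|$, so $\alpha X_i\le1$. The inequality $e^u\le1+u+u^2$ for $u\le1$ gives $\mathbb E_ie^{\alpha X_i}\le\exp(10\alpha^2\mathbb E_i\|e_i\|^2)$. Apply Markov's inequality to the resulting supermartingale. With probability at least $1-\beta$,
$$\sum_{i<k}X_i\le80\alpha\sum_{i<k}(\Delta_i+\Delta_0)+\frac{\log(1/\beta)}\alpha.$$
Let $A\ge1$ be a constant with $\Delta_0\le A\delta^2$, and set $\alpha=1/(1600A)$. Summing the one-step inequalities gives
$$\frac{19}{20}\cdot\frac1k\sum_{i=1}^k\Delta_i\le\frac{\delta^2}4+\frac{\delta^2}{10}+\frac{2+\log(1/\beta)}{\alpha k}.$$
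For $k=\lceil2(2+\log(1/\beta))/(\alpha\delta^2)\rceil$, the average iterate has gap at most $\delta^2$. Apply the estimation step there, and divide $\beta$ among the constantly many failure events. $\square$

### C.4 Proof of Theorem 4.7

There are polynomially many records in $1/\epsilon$. Taking $\beta$ inverse polynomial makes all of them accurate with probability at least $5/6$. The final estimates $\hat f_t,\hat F_t$ are accurate with probability at least $5/6$ after $\tilde O(\min\{n,\epsilon^{-2}\})=\tilde O(Q_q)$ queries. Lemmas 4.5 and 4.3 then give an $\epsilon$-solution.

Up to logarithms, the cost at scale $\delta$ is
$$\delta^{-q-1}\sqrt{\min\{n,\delta^{-2}\}}+\delta^{-q}\min\{n,\delta^2/\epsilon^2\}.$$
Since $\delta=\Omega(\sqrt\epsilon)$, the first term is $O(Q_q)$. For $q\ge2$, the second term is nonincreasing in $\delta$, so it is $O(\epsilon^{-q/2}\min\{n,1/\epsilon\})=O(Q_q)$. For $q=1$, it is at most $\min\{\sqrt n/\epsilon,2/\epsilon^2\}=O(Q_1)$. There are logarithmically many scales and penalties. $\square$

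### C.5 Proof of Theorem 4.8

By Lemma 4.3, it suffices to approximate each $V=V_t$ within $O(\zeta)$, where $\zeta$ is a small constant multiple of $\epsilon$. By (B3), a $\zeta$-minimizer at one $x$, together with its exact value and gradient, costs $\tilde O(\sqrt{n/\epsilon})$ queries. Call this a *solve*. We condition on all solves succeeding, and stop if the stated budget is exceeded. Definition 4.2 needs only logarithmically many further solves.

Since $V$ is Lipschitz, it is enough to treat $O(\zeta^{1-p})$ lines parallel to the first axis. We may therefore assume $p=1$, and must show that $\tilde O(\zeta^{-(m+1)/(m+2)})$ solves suffice. Choose $\zeta$ so that $a=\zeta^{1/(m+2)}$ is a power of two, and put $w=\zeta/a=a^{m+1}$.

**Decomposition.** Write $c=(c_1,\dots,c_m)$. By Slater's condition, strong duality holds with multipliers in $[0,4/\sigma]^m$. Partition this box into $O(a^{-m})$ cubes $B$ of side at most $a$. The minimax theorem gives $V=\max_BD_B$, where
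$$D_B(x)=\min_{z\in\mathcal Z}\Big\{h(x,z)+\max_{\lambda\in B}\langle\lambda,c(x,z)\rangle\Big\}.$$
Put $H_B=D_B-C_1x^2$ and $H=V-C_1x^2=\max_BH_B$, where $C_1=1+2m/\sigma$.

Fix $\lambda_B\in B$. For a $\zeta$-minimizer $z$ at $x$, let $y_B(x)=\partial_x(h+\langle\lambda_B,c\rangle)(x,z)-2C_1x$, which is bounded by a constant. We keep one such value for each queried $x$, and define it by an exact minimizer elsewhere. Using $z$ as a candidate at $x'$ gives
$$H_B(x')\le H_B(x)+y_B(x)(x'-x)+ma|x'-x|+\zeta.\tag{4}$$
Adding (4) in both directions shows that
$$y_B(x')-y_B(x)\le\theta_\ell:=2ma+2\zeta/\ell\qquad\text{whenever }x'-x\ge\ell.\tag{5}$$
The *drop* of $[x,x']$ is $y_B(x)-y_B(x')$. Take $k$ intervals with disjoint interiors and endpoints in $\ell\mathbb Z$. Telescoping, with (5) applied to the gaps between them, gives
$$\text{total drop}\le C+k\theta_\ell.\tag{6}$$
If exact minimizers are used throughout, (4)–(6) hold with $\zeta=0$.

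**Locating the concave bends.** For each $B$, start from $[0,1]$ and halve an interval of length $\ell$ whenever its drop exceeds $2\theta_\ell$. By (6), at most $C/\theta_\ell=O(1/a)$ intervals of each length are halved, and none once $\ell\le\zeta/C$. This takes $\tilde O(a^{-m-1})=\tilde O(1/w)$ solves in total. Let $\mathcal I$ be the common refinement of these partitions and the grid of mesh $w$. It has $\tilde O(1/w)$ dyadic intervals.

Fix $B$ and an interval of $\mathcal I$. It lies either in a final interval for $B$ of length at most $w$, or in a grid cell inside a longer final interval. In the second case, (5) bounds the drop of the grid cell by $4\theta_w$. In both cases, it lies in an interval of length $\ell\le w$ whose drop is at most $C\zeta/\ell$.

On that interval, apply (4) from an interior point to both endpoints and take the weighted average. This shows that $H_B$ is at least its chord minus $O(\zeta)$. Applying (4) from both endpoints to the interior point shows that $H_B$ is at most its chord plus $O(\zeta)$. Hence, on every interval of $\mathcal I$, the function $H$ is within $O(\zeta)$ of a maximum of affine functions, which is convex.

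**Resolving the convex bends.** One solve estimates $H(x)$ with error in $[0,\zeta]$. Starting from $\mathcal I$, halve an interval whenever the average of its endpoint estimates exceeds its midpoint estimate by more than $2\zeta$. A convex function deviates from its chord by at most twice its deviation at the midpoint. Linear interpolation on the final partition is therefore within $O(\zeta)$ of $H$. Since $H$ is Lipschitz, only $O(\log(1/\zeta))$ lengths occur.

To count the halved intervals of length $\ell\le w$, let $x_i=i\ell/2$ and $s_i=H(x_{i-1})-2H(x_i)+H(x_{i+1})$. The midpoint of a halved interval has $s_i>2\zeta$. Telescoping gives $\sum_is_i=O(\ell)$.

Assign each $i$ with $s_i<0$ to a cube $B$ for which $H_B(x_i)=H(x_i)$. By (4) with exact minimizers,
$$-s_i\le\tfrac\ell2\big(y_B(x_{i-1})-y_B(x_{i+1})\big)+ma\ell.$$
Apply the exact version of (6) separately to each cube and each parity of $i$. There are at most $2/\ell$ indices, so
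$$\textstyle\sum_i(-s_i)_+=O(\ell a^{-m}+a)=O(a).$$
Thus $\sum_i(s_i)_+=O(a)$, and only $O(a/\zeta)=O(1/w)$ intervals of each length are halved. Since $1/w=\zeta^{-(m+1)/(m+2)}$, the theorem follows. $\square$

### C.6 Proof of Lemma 5.2

**(a)** Identify the indices with the leaves of a binary tree of depth $I$, and use one coordinate for each non-root node. Let $\psi_l$ indicate the path to $l$. Let $\phi_k$ equal $+1$ on left siblings of nodes on the path to $k$, $-1$ on right siblings, and $0$ elsewhere. After normalization, $\langle\phi_k,\psi_l\rangle=\operatorname{sign}(k-l)/I$.

Apply (B5) with error $1/(4I)$. Append a coordinate equal to $1$ in every $\psi_l$ and to $-\langle\phi_k,\psi_k\rangle$ in $\phi_k$. Then halve all vectors. The resulting vectors $\phi_k^\circ,\psi_k^\circ$ lie in the unit ball of dimension $d_0=O(I^3)$ and have margin $\vartheta_0=1/(8I)$. They also satisfy $\langle\phi_k^\circ,\psi_k^\circ\rangle=0$.

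**(b)** Put $\rho=\vartheta_0/40$. Consider a $2^I$-ary tree of depth $R=\lceil(\log_2L)/I\rceil$. We assign two vectors in $\mathbb R^{d_0+2}$ to each node, starting with zeros at the root. For a node $P$ at depth $j-1$, choose a linear isometry $O_P$ of $\mathbb R^{d_0}$ into the orthogonal complement of $\{\phi_P,\psi_P\}$. Its $k$-th child receives
$$\phi_P+\rho^jO_P\phi_k^\circ\qquad\text{and}\qquad\psi_P+\rho^jO_P\psi_k^\circ.$$
By induction, $\langle\phi_P,\psi_P\rangle=0$ at every node. The inner product between $\phi$ of child $k$ and $\psi$ of child $l$ is therefore $\rho^{2j}\langle\phi_k^\circ,\psi_l^\circ\rangle$. The vectors of all descendants of $P$ are within $2\rho^j$ of those of $P$.

Now descend from these two children to two leaves, one step at a time. A step from a node $A$ to depth $j'>j$ changes $\phi$ by a vector of norm at most $\rho^{j'}$ that is orthogonal to $\psi_A$. The current $\psi$ on the other branch is within $4\rho^j$ of $\psi_A$. The inner product thus changes by at most $4\rho^{j+j'}$, and the same holds for steps on the other branch.

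The total change is at most $16\rho^{2j+1}\le\rho^{2j}\vartheta_0/2$. Hence the leaves, in lexicographic order, have margin at least $\rho^{2R}\vartheta_0/2$. This proves (b) with $\kappa=2\log_2(1/\rho)/I$. $\square$

### C.7 Proof of Theorem 5.3

**Construction.** Take positive integers $b\le n$, $M$ and $S$. Put $N=bM$ and
$$\nu=2^{-q-4},\qquad\mu=\frac{2(p+3)\epsilon}{\nu^2},\qquad G=\frac{\mu\sqrt N}2,\qquad\delta^2=2\mu+16G^2.$$
We require
$$10(M-1)N\mu\le1,\qquad S\delta\sqrt q\le1/10.\tag{7}$$

The *cells* are the $K=S^q$ points $a\in\delta\{0,\dots,S-1\}^q$. For $u\in\mathbb R^q$, let $B_a(u)=\langle a,u\rangle-\|a\|^2/2$. Choose orthonormal vectors $e_{jai}\in\mathbb R^D$ for $j\in[b]$, cells $a$, and $i\in[M]$. Group $j$ has the affine *pieces*
$$B_a(u)+G\langle e_{jai},v\rangle-5(i-1)G^2\qquad\text{and}\qquad B_a(u)-\delta^2/4.$$
We call the first kind *chain pieces* and the second kind *guards*. Let $A_j$ be the maximum of the pieces of group $j$, and define its Moreau envelope
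$$E_j(u,v)=\min_{u',v'}\Big\{A_j(u',v')+\tfrac12\|u-u'\|^2+\tfrac12\|v-v'\|^2\Big\}.$$

A piece is *active* if it attains the maximum at the minimizer $(u',v')$. The function $E_j$ is convex and $1$-smooth. Its gradient $(u-u',v-v')$ is a convex combination of the gradients of active pieces. Deleting inactive pieces leaves this minimizer unchanged, and hence also the value and gradient at $(u,v)$.

The variable $z$ will consist of $u$, $v$ and possibly further coordinates. The only constraint involving $v$ is $\|v\|\le1/2$. Lemma C.3 supplies a known function $T(x,z)$ that does not depend on $v$. For each group $j$, give $\lfloor n/b\rfloor$ indices the function
$$f_\xi=(E_j+\mu\|v\|^2+T)/(p+3),$$
and give the remaining indices the zero function. For $n=\infty$, let $\xi$ be uniform on the groups, and allow the algorithm to choose it. In both cases,
$$f=\frac{\alpha}{p+3}(\Psi+T),\qquad\Psi=\frac1b\sum_jE_j+\mu\|v\|^2,\qquad\alpha\in[\tfrac12,1].$$

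Finally, let $\bar e_a=-N^{-1/2}\sum_{j,i}e_{jai}$. For a hidden cell $a^*$, set
$$F_\xi=F=\tfrac12\sum_{a\ne a^*}\big(\langle\bar e_a,v\rangle-\nu\big)_+^2.$$
This function is regular because the $\bar e_a$ are orthonormal.

**Lemma C.1.** *For every $u'$, at most $2^q$ cells satisfy $B_a(u')>\max_{a'}B_{a'}(u')-\delta^2/2$.*

*Proof.* The deficit from the maximum is a sum of nonnegative deficits, one for each coordinate of $a$. In each coordinate, $B_a(u')$ is a quadratic with second derivative $-1$. Among any three grid values, the middle one therefore beats one of the other two by at least $\delta^2/2$. Each coordinate thus has at most two admissible values. $\square$

**Lemma C.2.** *Let $v^*(u)$ minimize $\Psi(u,\cdot)$ over $\mathbb R^D$. Then $\|v^*(u)\|\le1/2$, and some cell has $\langle\bar e_a,v^*(u)\rangle\ge4\nu$. If $u=2a$ for a cell $a$, then $\nabla_u\Psi(u,v^*(u))=a$ and $\langle\bar e_{a'},v^*(u)\rangle=0$ for all $a'\ne a$.*

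*Proof.* The minimizer is unique, so it is invariant under the orthogonal maps that permute the groups. We may therefore use the same weights on active pieces in every group. Let $\omega_{ai}$ be the weights of the chain pieces. Stationarity gives
$$v^*(u)=-\frac G{2\mu b}\sum_{j,a,i}\omega_{ai}e_{jai}.$$
At the minimizer $(u',v')$ defining $E_j$, chain piece $(a,i)$ has value
$$B_a(u')-\lambda\omega_{ai}-5(i-1)G^2,\qquad\lambda=\frac{G^2}{2\mu b}+G^2=\frac{\mu M}8+G^2.$$
By (7), $5(M-1)G^2\le\mu/8\le\lambda/M$. Also $2\lambda/M\le\delta^2/8$.

A cell maximizing $B_a(u')$ has some $\omega_{ai}\le1/M$. The maximum over pieces is therefore at least $\max_aB_a(u')-2\lambda/M$. It follows that no guard is active, so $\sum\omega_{ai}=1$. It also follows that every $\omega_{ai}\le2/M$ and, by Lemma C.1, that at most $2^q$ cells carry weight. The first two claims now follow from
$$\|v^*(u)\|^2=\frac M{16}\sum_{a,i}\omega_{ai}^2\le\frac18,\qquad\langle\bar e_a,v^*(u)\rangle=\frac14\sum_i\omega_{ai}.$$

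For $u=2a$, first delete all cells except $a$ and repeat the argument. Then $u'=u-a=a$, and the maximum is at least $B_a(a)-\delta^2/8$. At this $(u',v')$, every deleted piece has value at most $B_a(a)-\delta^2/2$. Restoring those pieces does not change the gradient, so the same $v$ minimizes the full function. $\square$

**Lemma C.3.** *In each case below, $\mathcal Z$, $T$ and the constraints can be chosen so that the instance satisfies the assumptions of Section 3 and $F^*=0$ for every $a^*$.*

*(a) $q=p$, with no coupled constraints.*

*(b) $q=2p$, with $2pd_0$ coupled constraints, provided that $S$ is a power of two and there is a threshold embedding of size $L=S^2$, dimension $d_0$ and margin $\vartheta$ satisfying*
$$L\delta^2\le\frac{\vartheta}{200p^2\sqrt{d_0}}.\tag{8}$$

*Proof.* We have $F\ge0$. By Lemma C.2, it suffices to find, for each cell $a$, an $x$ with a lower-level solution at which $(u,v)=(2a,v^*(2a))$. The same lemma shows that this pair minimizes $\Psi-\langle a,u\rangle$. In both cases below, $T$ is linear in $z$ and $1$-smooth, and its value and gradient are bounded by $\sqrt{p+1}$. Together with (7), this makes each $f_\xi$ regular.

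(a) Take $\mathcal Z=\{\|u\|\le\frac12\}\times\{\|v\|\le\frac12\}$, $T=-\langle x,u\rangle$, and $x=a$.

(b) List the planar grid $\delta\{0,\dots,S-1\}^2$ along the Hilbert curve as $\gamma_0,\dots,\gamma_{L-1}$. Consecutive blocks of $4^j$ indices fill adjacent squares of side $2^j\delta$. Taking the least $j$ with $4^j\ge|k-l|$ gives
$$\|\gamma_k-\gamma_l\|^2\le20\delta^2|k-l|.\tag{9}$$

Put $\chi=1/(4\sqrt p)$, and let $\Pi$ be the convex hull of the points
$$\big(2\gamma_l,\ \|\gamma_l\|^2,\ \chi\psi_l,\ \chi\tfrac lL\psi_l\big),\qquad0\le l<L.$$
The variable $z$ consists of blocks $(u_i,o_i,w_i,w_i')\in\Pi$ for $i\in[p]$, a slack $s\in[0,\frac12]$, and $v$ with $\|v\|\le\frac12$. We set $u=(u_1,\dots,u_p)$. By (7), this set $\mathcal Z$ lies in the unit ball. Let $T=s-\sum_io_i$, and impose
$$\tfrac12\big(\pm(x_iw_{i,k}-w'_{i,k})-s\big)\le0,\qquad i\in[p],\ k\in[d_0].$$
These constraints are regular. Since $|x_iw_{i,k}-w'_{i,k}|\le\chi\le\frac14$ on $\mathcal X\times\mathcal Z$, taking $s=\frac12$ gives Slater margin $\frac18$.

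For the cell $a=(\gamma_{k_1},\dots,\gamma_{k_p})$, take $x_i=k_i/L$. Let $z\in\mathcal Z(x)$, and let $\pi^i$ be convex weights representing block $i$. For every $i$,
$$s\ge\frac{\langle\phi_{k_i},x_iw_i-w_i'\rangle}{\sqrt{d_0}}\ge\frac{\chi\vartheta}{L\sqrt{d_0}}\sum_l\pi_l^i|k_i-l|\ge p\sum_l\pi_l^i\|\gamma_l-\gamma_{k_i}\|^2,$$
where the last step uses (8) and (9). Averaging over $i$ and expanding the squares gives $s\ge\sum_io_i-\langle a,u\rangle+\|a\|^2$. Therefore
$$T\ge\|a\|^2-\langle a,u\rangle\qquad\text{on }\mathcal Z(x).$$
Equality holds when each block $i$ is the point with index $k_i$ and $s=0$. This choice is feasible and has $u=2a$. With $v=v^*(2a)$, it minimizes $\Psi+T$ over $\mathcal Z(x)$. $\square$

**Lemma C.4.** *For sufficiently large $D$, an algorithm that succeeds with probability at least $2/3$ on all these instances needs at least $2^{-q-3}\nu^2NK$ lower-level queries.*

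*Proof.* Say that an upper-level query, or the output, *opens* cell $a$ if $\langle\bar e_a,v\rangle>\nu$.

*Every $\epsilon$-solution opens $a^*$.* Replacing $v$ by $v^*(u)$ preserves feasibility. Strong convexity in $v$ then gives $\mu\|v-v^*(u)\|^2/(2(p+3))\le\epsilon$, that is, $\|v-v^*(u)\|\le\nu$. By Lemma C.2, some cell has $\langle\bar e_a,v\rangle\ge3\nu$. If this cell were not $a^*$, we would have $F\ge2\nu^2>F^*+\epsilon$.

Fix the algorithm's random seed. Draw the orthonormal vectors uniformly, and draw $a^*$ uniformly and independently. The *reference run* uses the upper-level objective whose sum includes all cells, so it does not depend on $a^*$. The actual and reference runs agree until $a^*$ is first opened. Success therefore implies that the reference run opens $a^*$.

In the reference run, call $e_{jai}$ *fresh* if its piece has not been active in an earlier lower-level query and its cell has not been opened earlier. Put $\zeta=\min\{G,\nu/(2\sqrt N)\}$. We claim that, with probability at least $5/6$, every query and the output satisfy
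$$|\langle e,v\rangle|\le\zeta\qquad\text{for all fresh }e.\tag{10}$$

To prove this, define a *script* to be a list that gives a set of pieces and a set of cells for each query. A scripted run answers each query using only the listed pieces or cells, and stops if the next step is undefined. The number of scripts is finite and independent of $D$.

For a fixed script, each query or output depends only on the vectors in previously listed pieces and cells. Given those vectors, any other $e$ is uniform on the unit sphere of a subspace of dimension at least $D-KN$. Hence
$$\Pr(|\langle e,v\rangle|>\zeta)\le\frac1{(D-KN)\zeta^2}.$$
Take a union bound over scripts, steps and vectors, and let $D$ be large. The reference run is the scripted run that lists its own active pieces and opened cells. This proves (10).

*Under (10), a lower-level query activates at most $2^q$ fresh pieces.* Since $\|v-v'\|\le G$, a fresh vector has $|G\langle e,v'\rangle|\le2G^2$. The offsets within a chain differ by at least $5G^2$, so each cell has at most one fresh active piece. Comparing such a piece with the best guard gives
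$$B_a(u')\ge\max_{a'}B_{a'}(u')-\delta^2/4-2G^2>\max_{a'}B_{a'}(u')-\delta^2/2.$$
Lemma C.1 now bounds the number of such cells by $2^q$.

Suppose a cell is first opened when $k$ of its $N$ vectors are not fresh. By (10),
$$\nu<\sqrt{k/N}+\sqrt N\zeta\le\sqrt{k/N}+\nu/2,$$
so $k>\nu^2N/4$. All $k$ of these pieces were activated by lower-level queries. With $R$ such queries, at most $2^{q+2}R/(\nu^2N)$ cells are opened. The success probability is therefore at most
$$\frac16+\frac{2^{q+2}R}{\nu^2NK}.$$
Averaging over the seed proves the lemma. $\square$

**Main proof** of Theorem 5.3. Let $\bar n=\min\{n,n_q\}$.

Suppose first that $\bar n\le1/\epsilon$, which always holds when $q\ge2$. Choose $b=\lfloor\bar n\rfloor$ and $M=1+\lfloor(20b\mu)^{-1/2}\rfloor$. Since $M(M-1)\le2(M-1)^2$, the first condition in (7) holds. Moreover, $N=\Omega(\sqrt{\bar n/\epsilon})$ and $N=O(1/\epsilon)$, so $\delta^2=\Theta(\epsilon)$. We choose the grid as follows.

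1. For $q=p$, take $S=\lfloor1/(10\delta\sqrt p)\rfloor$. Then $K=\Omega(\epsilon^{-p/2})$.
2. For $q=2p$, use Lemma 5.2(a), for which $\vartheta/\sqrt{d_0}=\Omega(\log^{-5/2}L)$. Some power of four $L=\tilde\Theta(1/\epsilon)$ satisfies (8), which also implies the second condition in (7). Then $K=L^p=\tilde\Omega(\epsilon^{-p})$, and there are $O(\log^3(1/\epsilon))$ constraints.
3. For fixed $m$, use Lemma 5.2(b) with $I=\Theta((m/p)^{1/3})$ chosen so that $2pd_0\le m$. Some power of four $L=\Omega(\epsilon^{-1/(1+\kappa)})$ satisfies (8). Then $K=\Omega(\epsilon^{-p+p\kappa})$.

In each case, the bound $\Omega(NK)$ from Lemma C.4 is the stated one.

It remains to treat $q=1$ with $\bar n>1/\epsilon$. Choose $M=1$ and $b=N=\lceil c\bar n\rceil$, where the constant $c>0$ is small enough that $\delta\le1/10$. This is possible because $\bar n\le\epsilon^{-2}$. Then $\delta^2=O(\epsilon^2\bar n)$. Taking $S=\lfloor1/(10\delta)\rfloor$ gives $NK=\Omega(\sqrt{\bar n}/\epsilon)=\Omega(Q_1)$. $\square$
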